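# Understanding the Equivalent Kernel Using a Random Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sollich and Williams showed that, at high data density, the equivalent kernel of Gaussian process regression with a squared exponential covariance approaches a Bessel kernel, and they found the leading correction. We give a short, elementary proof of their result in every dimension. It applies one identity, for a spectral cutoff at a random position, to two distributions. The exponential distribution yields the Bessel functions, and the logistic distribution yields the expansion. No radial integration or Bessel calculus is needed, and the error bound holds at all distances.

## 1 Introduction

Suppose that noisy values $\mathbf y=(y_1,\dots,y_n)^\top$ of an unknown function are observed at inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^D$. For a Gaussian process prior with covariance $k$ and noise variance $\sigma^2$, the posterior mean at $\mathbf x_*$ is

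$$\mathbf k(\mathbf x_*)^\top(K+\sigma^2I)^{-1}\mathbf y,$$

where $K_{ij}=k(\mathbf x_i,\mathbf x_j)$ and $\mathbf k(\mathbf x_*)_i=k(\mathbf x_i,\mathbf x_*)$. If $k$ is stationary and the inputs are replaced by a continuum of density $\rho$, this weighted sum becomes a convolution with a function $h$. This function is Silverman's *equivalent kernel* (EK) [1].

Sollich and Williams [2, 3] expanded the EK of the squared exponential (SE) covariance in powers of $1/a$, where $a$ grows like $\log\rho$. Their main result [2, Propositions 1 and 2] gives the limiting form and the $1/a^2$ correction, with an error of order $1/a^4$. Our aim is a simpler proof of this result, which appears below as Proposition 2.

Section 2 sets up the one identity that we need. Section 3 gives the proof, followed by two supplements on which it does not depend: a sharper error bound and the extension to other kernels. Section 4 compares the proof with earlier arguments.

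## 2 The Equivalent Kernel and Random Cutoffs

Let $S(\mathbf s)=\int k(\mathbf x)e^{-2\pi i\mathbf s\cdot\mathbf x}d\mathbf x$ be the power spectrum of $k$. As in [2], the EK is the function with Fourier transform

$$\tilde h(\mathbf s)=\frac1{1+\sigma^2/(\rho S(\mathbf s))}. \tag{1}$$

The SE kernel $k(r)=\exp(-r^2/2\ell^2)$, with $r=|\mathbf x|$, has $S(\mathbf s)=(2\pi\ell^2)^{D/2}\exp(-2\pi^2\ell^2|\mathbf s|^2)$. Define $a$ and the cutoff frequency $s_c$ by

$$a=2\pi^2\ell^2s_c^2=\log\big[\rho(2\pi\ell^2)^{D/2}/\sigma^2\big],$$

and take $\rho$ large enough that $a\ge1$. Invert (1), putting $\mathbf s=s_c\mathbf u$ and taking the first axis along $\mathbf x$. This gives $h_{\rm SE}(r)=(2\pi s_c)^Dg(2\pi s_cr)$, where

$$g(z)=(2\pi)^{-D}\int_{\mathbb R^D}\frac{\cos(zu_1)}{1+e^{a(|\mathbf u|^2-1)}}\,d\mathbf u. \tag{2}$$

Write $\mu=D/2$. For fixed $z\ge0$, the corresponding integral with a hard cutoff is

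$$F(t)=(2\pi)^{-D}\int_{|\mathbf u|^2<t}\cos(zu_1)\,d\mathbf u,\qquad t\in\mathbb R.$$

It vanishes for $t\le0$. For $t>0$ the ball lies in a cube of side $2\sqrt t$, so $|F(t)|\le|t|^\mu$ for all $t$. If $T$ is any real random variable with $\mathbb E|T|^\mu<\infty$, Fubini's theorem gives

$$\mathbb E\,F(T)=(2\pi)^{-D}\int_{\mathbb R^D}\Pr\big(T>|\mathbf u|^2\big)\cos(zu_1)\,d\mathbf u. \tag{3}$$

## 3 The EK for the Squared Exponential and Related Kernels

We use (3) twice, and both uses have classical antecedents. The first extends the Gaussian method for finding the volume of a ball [4] or the moments of a sphere [5]. It also inverts, by elementary means, the standard Laplace transform relation between the heat kernel and the zero-temperature fermion kernel [6, §VI.A]. The second is a probabilistic form of Sommerfeld's expansion [7], [8, Appendix C]. An equivalent averaging formula for fermion kernels appears in [6, §VII.A]. We assume no result from these sources.

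The Bessel functions are defined for real $\alpha$ and $x>0$ by

$$J_\alpha(x)=\sum_{m\ge0}\frac{(-1)^m(x/2)^{2m+\alpha}}{m!\,\Gamma(m+\alpha+1)}, \tag{4}$$

where $1/\Gamma$ is zero at the nonpositive integers.

**Proposition 1** *For $z,t>0$ and $j=0,1,2,\dots$,*

$$F^{(j)}(t)=(2\pi z)^{-\mu}\,(z/2)^j\,t^{(\mu-j)/2}\,J_{\mu-j}(z\sqrt t).$$

**Proof:** Rescaling the ball and expanding the cosine gives

$$F(t)=\frac{t^\mu}{(2\pi)^D}\int_{|\mathbf v|<1}\cos(z\sqrt t\,v_1)\,d\mathbf v=\sum_{m\ge0}\beta_mz^{2m}t^{m+\mu}, \tag{5}$$

where the $\beta_m$ are independent of $z$ and $t$, and $|\beta_m|\le1/(2m)!$. To find them, let $T$ in (3) be exponential, with $\Pr(T>t)=e^{-t}$ for $t\ge0$. The right side of (3) is then a Gaussian integral. On the left we may integrate term by term, since the series is dominated by $t^\mu\cosh(z\sqrt t)$. Hence

$$\sum_{m\ge0}\beta_m\,\Gamma(m+\mu+1)\,z^{2m}=(4\pi)^{-\mu}e^{-z^2/4}.$$

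Comparing powers of $z$ determines the $\beta_m$, and

$$F(t)=(4\pi)^{-\mu}\sum_{m\ge0}\frac{(-z^2/4)^m}{m!}\,\frac{t^{m+\mu}}{\Gamma(m+\mu+1)}.$$

Each differentiation in $t$ lowers $\mu$ by one inside the sum. After $j$ of them, (4) identifies the sum as $(2\sqrt t/z)^{\mu-j}J_{\mu-j}(z\sqrt t)$, which gives the claim. □

In particular, a hard cutoff at $s_c$ gives $g_\infty(z):=F(1)=(2\pi z)^{-\mu}J_\mu(z)$. In the original units this is the kernel $(s_c/r)^{D/2}J_{D/2}(2\pi s_cr)$ of [2, Proposition 1].

We turn to the EK itself. Let $X$ be logistic, with $\Pr(X>x)=1/(1+e^x)$. For $T=1+X/a$, the right side of (3) is exactly (2), so

$$g(z)=\mathbb E\,F(1+X/a). \tag{6}$$

The variable $X$ is symmetric and has exponential tails. Its moments are therefore finite, the odd ones vanish, and

$$\mathbb EX^2=4\int_0^\infty\frac{x\,dx}{1+e^x}=4\sum_{m\ge1}\frac{(-1)^{m-1}}{m^2}=\frac{\pi^2}3.$$

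Let $C$ denote constants depending only on $D$. Differentiating the integral in (5) shows that $|F^{(j)}(t)|\le C(1+z)^4$ for $j\le4$ and $|t-1|\le\frac12$. It follows that, for *every* real $w$,

$$\Big|F(1+w)-\sum_{j=0}^3F^{(j)}(1)\frac{w^j}{j!}\Big|\le C(1+z)^4\,w^4(1+|w|)^\mu. \tag{7}$$

For $|w|\le\frac12$ this is Taylor's theorem. For $|w|>\frac12$ each term on the left obeys the bound separately, because $|F(1+w)|\le(1+|w|)^\mu$ and $|w|^j\le16w^4$ for $0\le j\le3$.

Put $w=X/a$ in (7) and take expectations. Since $a\ge1$ and $\mathbb E[X^4(1+|X|)^\mu]<\infty$, equation (6) gives

$$\Big|g(z)-F(1)-\frac{\pi^2}{6a^2}F''(1)\Big|\le\frac{C(1+z)^4}{a^4}.$$

Inserting $F(1)$ and $F''(1)$ from Proposition 1 completes the proof of the main result.

**Proposition 2** *For every $D\ge1$, $a\ge1$ and $z>0$, the rescaled EK of the squared exponential kernel satisfies*

$$g(z)=\frac1{(2\pi z)^{D/2}}\Big\{J_{D/2}(z)+\frac{\pi^2z^2}{24a^2}\,J_{D/2-2}(z)\Big\}+R,\qquad|R|\le\frac{C(1+z)^4}{a^4},$$

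*where $C$ depends only on $D$. The result extends to $z=0$ by continuity.*

To recover the form printed in [2], use the recurrence $zJ_{\alpha-1}(z)=2\alpha J_\alpha(z)-zJ_{\alpha+1}(z)$ [9, eq. 9.1.27] with $\alpha=D/2-1$. The correction inside the braces becomes

$$\frac z{a^2}\Big[\big(c_0+c_1(D-1)\big)J_{D/2-1}(z)-c_1zJ_{D/2}(z)\Big],\qquad -c_0=c_1=\frac{\pi^2}{24}.$$

For example, in one dimension

$$\pi g(z)=\frac{\sin z}z-\frac{\pi^2}{24a^2}(\cos z+z\sin z)+O(a^{-4}).$$

### 3.1 Accuracy of the expansion

Sollich and Williams inferred from the size of the correction, and checked numerically, that the expansion is useful for $z<a$. The argument above proves that $z/a$ controls the error at every order. The only extra input is the classical estimate [9, eq. 9.2.1]: for fixed real $\alpha$,

$$J_\alpha(x)=\sqrt{2/(\pi x)}\,\big[\cos(x-\alpha\pi/2-\pi/4)+O(1/x)\big]\qquad(x\to\infty). \tag{8}$$

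**Proposition 3** *For each integer $N\ge1$ there is a constant $C$, depending only on $D$ and $N$, such that for all $a\ge1$ and $z\ge1$,*

$$\Big|(2\pi z)^\mu g(z)-\sum_{j=0}^{N-1}\frac{\mathbb EX^{2j}}{(2j)!}\Big(\frac z{2a}\Big)^{2j}J_{\mu-2j}(z)\Big|\le\frac C{\sqrt z}\Big(\frac za\Big)^{2N}.$$

**Proof:** By (8), $\sqrt x\,J_\alpha(x)$ is bounded on $x\ge\frac12$. For $\alpha=\mu$ it is bounded on all of $x>0$, by (4). Proposition 1 therefore gives

$$|F^{(j)}(t)|\le Cz^{2N-\mu-1/2}\qquad\big(j\le2N,\ |t-1|\le\tfrac12\big),$$

$$|F(1+w)|\le Cz^{-\mu-1/2}|1+w|^{(D-1)/4}\le Cz^{-\mu-1/2}(1+|w|)^\mu\qquad(w\in\mathbb R).$$

The two cases used for (7) now show that $F(1+w)$ differs from its Taylor polynomial of degree $2N-1$ by at most $Cz^{2N-\mu-1/2}w^{2N}(1+|w|)^\mu$. Put $w=X/a$, take expectations, and use (6) and Proposition 1. □

By (8), the leading term $J_\mu(z)$ oscillates with amplitude of order $z^{-1/2}$. Relative to this amplitude, the hard cutoff has error $O(z^2/a^2)$ and the corrected formula has error $O(z^4/a^4)$.

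### 3.2 Other kernels

In [2, §3.2] the limiting form is extended to isotropic spectra whose logarithmic slope diverges. This too has a short proof. Write $s=|\mathbf s|$, define $s_c$ by $S(s_c)=\sigma^2/\rho$, and again set $h(r)=(2\pi s_c)^Dg(2\pi s_cr)$.

**Proposition 4** *Let $S(s)$ be positive, strictly decreasing and differentiable, with $-d\log S/d\log s\to\infty$ as $s\to\infty$. Then $g\to g_\infty$ uniformly in $z$ as $\rho\to\infty$.*

**Proof:** For every $M$, the function $s^MS(s)$ is eventually decreasing. Since $s_c\to\infty$, the ratio $S(s_cu)/S(s_c)$ tends to $\infty$ for $0<u<1$ and to $0$ for $u>1$. Thus $\tilde h(s_c\mathbf u)$ tends almost everywhere to the indicator of the unit ball. Taking $M=D+1$ shows that it is at most $\min(1,|\mathbf u|^{-D-1})$ for large $s_c$. It therefore converges in $L^1$, and its Fourier transform converges uniformly. □

The slope condition is paraphrased in [2] as decay faster than any power. Taken literally, that is not sufficient. Put $s_j=4^j$ for $j\ge1$, and choose a smooth, strictly decreasing $S$ with

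$$S(s_j)=(1+1/j)e^{-s_j},\qquad S(3s_j)=e^{-s_j}.$$

Then $S(s)\le2e^{-s/4}$ for $s\ge4$. But when $s_c=s_j$, we have $\tilde h(s_c\mathbf u)\ge1/(2+1/j)$ throughout $|\mathbf u|\le3$. Along this sequence, $\liminf g(0)/g_\infty(0)\ge3^D/2>1$.

## 4 Comparison with Earlier Derivations

The only published derivation of the expansion that we know is that of Sollich and Williams. They reduce (2) to a radial Bessel integral in $u=|\mathbf u|$ and subtract a step function from the filter. They then Taylor-expand the other factors in $u-1$. The filter has no symmetry in that variable, so each resulting moment integral must itself be split, extended and expanded in $1/a$.

A second proof can be assembled by applying Sommerfeld's expansion to the same radial integral in the variable $u^2$. That expansion is derived by partial integration in [8, Appendix C], and with full error estimates in [10, §2.2]. The three routes require the following steps.

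| Task | Sollich and Williams | Radial integral and Sommerfeld | This paper |
|---|---|---|---|
| Reduce to one variable | Polar coordinates and the radial Fourier formula | The same, then a change of variable | Identity (3) |
| Isolate the hard cutoff | Subtract a step and split the range | The same, or integrate by parts | Already done by (3) |
| Identify the terms | Bessel integration and differentiation identities | The same | Compare with $e^{-z^2/4}$, using (3) again |
| Expand in $1/a$ | Two nested expansions | One expansion | One expansion |
| Bound the remainder | Orders of individual terms only | Truncate, bound the tails, bound the Taylor remainder, restore the limits | Take the expectation of (7) |

Expanding in the squared frequency, so that odd orders cancel by symmetry, is Sommerfeld's idea. The saving over that route is that a single identity performs the first three tasks, and a single inequality on the whole line performs the last. The same inequality also supplies the dependence of the error on $z$.

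## 5 Summary and Conclusion

The EK of the squared exponential covariance is exactly an average of hard cutoff kernels, with the cutoff in $|\mathbf u|^2$ placed at $1+X/a$ for a logistic variable $X$. Each part of the theorem of Sollich and Williams corresponds to a moment of $X$. The zero mean removes the $1/a$ term, the variance $\pi^2/3$ gives the correction, the zero third moment removes the $1/a^3$ term, and finiteness of the higher moments bounds the error by $O(1/a^4)$. The same argument gives the expansion to every order, with an error governed by $z/a$.
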